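# Multicategory Discrimination without Masking via Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A discriminator for $k\ge3$ point sets in $R^n$ that picks the largest of $k$ affine functions *masks* a set if that set is picked nowhere in the convex hull of the data. The multicategory linear program of Bennett and Mangasarian has a totally null solution only when all $k$ means coincide. It is shown that this program nevertheless masks $k-2$ sets on an open set of data. A different linear program is proposed, of polynomial size and with the same equal weighting of the sets. Its minimum is zero exactly when the sets are piecewise-linear separable. Whenever the means are distinct, each of its solutions picks every set, with unit margin, somewhere in the convex hull. Its constants grow factorially with $k$, and such growth is shown to be unavoidable. For $n\ge k-1$, a symmetric convex piecewise-linear error function that excludes masking for all data with distinct means must have a breakpoint at which two gaps between consecutive scores have ratio greater than $(k-1)!/2$. This constant is best possible.

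## 1 Introduction

Let $\mathcal A^1,\ldots,\mathcal A^k$ be finite point sets in $R^n$. A piecewise-linear discriminator consists of $k$ affine functions $f_i(x)=xw^i-\gamma^i$, and it assigns $x$ to the set whose function is largest. Bennett and Mangasarian [2] compute one from a single linear program in which all sets have the same total weight. They prove that the null solution $w^1=\cdots=w^k$ occurs only when each mean is the average of the others, that is, when all the means agree. For two sets this settles the question of degeneracy [1]. For more sets it does not, since some of the $w^i$ might coincide, or one function might be hidden under the rest. We therefore ask: when the means are distinct, does this linear program give every set a region? If not, does any?

Loss of a category is familiar in other settings. It is called masking in least-squares discrimination [10, Section 4.2]. Demeter, Kimmel and Downey [5] and Grivas, Bogoychev and Lopez [9] detect it in trained language models. Rifkin, Pontil and Verri [15] study null solutions of two-category support vector machines. The error function of [2] is also that of Weston and Watkins [17], and Wang and Scott [16] describe its minimizers at a single point, including their ties. Other piecewise-linear error functions appear in [4, 7, 12], and general constructions in [3, 6, 7, 8]. The functions used below are instances of those constructions. What appears to be new is a choice of constants that excludes masking with no assumption on the shape of the sets, together with a matching lower bound.

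Section 2 contains the results. Theorem 2.1 shows that the program of [2] can reduce to a single plane on an open set of data. Theorem 2.2 gives a family of linear programs in which $w^i=w^j$ is possible exactly when the means of $\mathcal A^i$ and $\mathcal A^j$ agree. Theorem 2.3 shows that, under a growth condition on the constants, a set whose mean differs from all the others is never masked. Theorem 2.4 shows that any symmetric convex piecewise-linear error function with such a guarantee must obey a similar condition. The two conditions coincide for $n\ge k-1$, which gives the sharp constant of Theorem 2.5. Section 3 applies the results to known error functions. All of these results concern degeneracy, and no claim is made about classification accuracy.

Our notation is as follows. Throughout, $k\ge3$. The set $\mathcal A^i$ is the list of rows of an $m^i\times n$ matrix, and $\mu^i$ is its mean. Rows may be repeated, within a set or between sets; disjoint sets are discussed in Remark 2.3. The convex hull of all the rows is $C$. We write $f=(f_1,\ldots,f_k)$, $t_+=\max\{t,0\}$, $e$ for a vector of ones, and $zy$ for a scalar product.

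## 2 Piecewise-Linear Surfaces That Keep All Their Pieces

We first fix the property of interest and the class of linear programs.

**Definition 2.1 (Separation and Masking)** *A discriminator $f$ assigns $x$ to $\mathcal A^i$ if $f_i(x)>f_j(x)$ for all $j\ne i$. It separates the sets if it assigns every row to its own set, and the sets are piecewise-linear separable if such an $f$ exists. It masks $\mathcal A^i$ if it assigns no point of $C$ to $\mathcal A^i$.*

**Definition 2.2 (Error Function)** *An error function $L=(L_1,\ldots,L_k)$ consists of nonconstant functions $L_i:R^k\to[0,\infty)$ such that:*

*(a) each $L_i$ is a maximum of finitely many affine functions;*

*(b) $L_i(y+te)=L_i(y)$ for all real $t$;*

*(c) permuting the coordinates of $y$ permutes $L_1(y),\ldots,L_k(y)$ in the same way.*

*The associated linear program is*

$$\min_f\ \sum_{i=1}^k\frac1{m^i}\sum_{x\in\mathcal A^i}L_i(f(x)).\tag{1}$$

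*We call $L$ unmasking in $R^n$ if, for all data in $R^n$ with distinct means, no solution of (1) masks a set.*

Problem (1) is solvable because its objective is polyhedral and nonnegative. The program of [2] is the case

$$L_i(y)=\sum_{j\ne i}(1-y_i+y_j)_+.\tag{2}$$

Unless all the means agree, its solutions have at least two distinct vectors $w^i$ [2, Theorem 2.3]. The number two cannot be improved, even for data in general position.

**Theorem 2.1 (Stable Partially Null Solutions)** *For every $k\ge3$ and $n\ge1$ there are sizes $m^i$ and a nonempty open set of data on which every solution of (1)–(2) satisfies*

$$f_2=\cdots=f_{k-1}=f_1-1.$$

*In particular, no point of $R^n$ is assigned to any of $\mathcal A^2,\ldots,\mathcal A^{k-1}$.*

**Proof.** Let $j\neq l$ range over $2,\ldots,k-1$, and put $c=1/(5(k-1))$. On the line take $\mathcal A^1=\{1,5\}$ and $\mathcal A^j=\{3\}$. Let $\mathcal A^k$ have $5(k-1)$ rows, one equal to $3$ and the rest equal to $-1$. If $n>1$, replace each row $t$ by the $n$ rows $(t,u)$, where $u$ runs through the vertices of a simplex in $R^{n-1}$ with centroid $0$. Call these the base data.

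Normalize $f_k=0$. We claim that the only solution for the base data is

$$\bar f_1=t,\qquad \bar f_j=t-1,\qquad \bar f_k=0.$$

Give each term $(1-f_p(x)+f_q(x))_+$, $x\in\mathcal A^p$, a multiplier $\theta_{pq}(x)$. It is $1$ if the argument is positive at $\bar f$, and $0$ if the argument is negative. For the terms whose argument vanishes, take

$$\theta_{1j}=1-c\ \text{ on }\mathcal A^1,\qquad \theta_{1k}=\tfrac45\ \text{ at }t=1,\qquad \theta_{k1}=\tfrac1{5(1-c)}\ \text{ at }t=-1.$$

Put $a_{pq}=\frac1{m^p}\sum_{x\in\mathcal A^p}\theta_{pq}(x)(1,x)$. The $u$-components vanish, and the remaining components are

$$a_{1j}=(1-c)(1,3),\qquad a_{j1}=a_{jl}=(1,3),\qquad a_{jk}=0,\qquad a_{kj}=c(1,3),$$

$$a_{1k}=\tfrac25(1,1),\qquad a_{k1}=c(1,3)+\tfrac15(1,-1).$$

These satisfy

$$\sum_{q\ne p}a_{pq}=\sum_{q\ne p}a_{qp}\tag{3}$$

for $p=j$ and $p=k$, and hence also for $p=1$.

Replacing each term $r_+$ by $\theta r$ gives a lower bound on the objective. By (3) this bound does not depend on $f$, and it is attained at $\bar f$. At any solution, therefore, the arguments with $0<\theta<1$ vanish. Thus $f_1-f_j=1$ on $\mathcal A^1$, and $f_1-f_k=t$ on the rows with $t=\pm1$. Each of these two collections affinely spans $R^n$, which proves the claim.

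Now perturb the data. On any small sphere about $\bar f$, the objective still exceeds its value at $\bar f$ if the perturbation is small enough. By convexity, all solutions then lie inside the sphere.

Take such a solution, fix $j$, and write $f_j=f_1-1+h$. Among the terms containing $f_j$, only those with $(p,q)=(1,j)$ have zero argument at the base solution. Setting $h$ to zero therefore changes the sign of no other argument, and it lowers the objective by

$$D(h)=\frac1{m^1}\sum_{x\in\mathcal A^1}h(x)_++\lambda(h),$$

where $\lambda$ is linear and depends continuously on the data. For the base data $\lambda(h)=-(1-c)h(\mu^1)$, so that

$$D(h)\ge\frac c{m^1}\sum_{x\in\mathcal A^1}|h(x)|>0\qquad\text{for }h\ne0.$$

By continuity and positive homogeneity, $D(h)>0$ for all $h\ne0$ for nearby data too. Optimality forces $h=0$. □

We turn to the proposed programs. Choose *levels* $0=\delta_1<\delta_2<\cdots<\delta_k$, put $\psi_s=\delta_1+\cdots+\delta_s$ and $\psi_0=0$, and define

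$$\Phi(y)=\max_{\emptyset\ne S\subseteq\{1,\ldots,k\}}\frac{\psi_{|S|}+\sum_{l\in S}y_l}{|S|},\qquad L_i(y)=\Phi(y)-y_i.\tag{4}$$

This is an error function; nonnegativity follows by taking $S=\{i\}$. The sum of the $s$ largest coordinates of $y$ equals $\min_t\,[st+\sum_l(y_l-t)_+]$. Hence (1) becomes the following linear program, with $O(k^2)$ variables and constraints for each row $x$:

$$\min_{w,\gamma,v,t,u}\left\{\sum_{i=1}^k\sum_{x\in\mathcal A^i}\frac{v_x-f_i(x)}{m^i}\ \middle|\ \begin{array}{l}s\,t_{xs}+\sum_l u_{xsl}+\psi_s\le s\,v_x,\\ u_{xsl}\ge f_l(x)-t_{xs},\quad u_{xsl}\ge0,\\ \text{for all rows }x\text{ and }s,l=1,\ldots,k\end{array}\right\}\tag{5}$$

**Remark 2.1** *One can write $\Phi(y)=\max_p[py+\min_\pi\sum_i\delta_{\pi(i)}p_i]$, over probability vectors $p$ and permutations $\pi$. So (4) is the construction of [3, 6, 7, 8] applied to the task of ranking the categories, with penalty $\delta_s$ when the true category is ranked $s$th.*

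Call $S$ *active* at $y$ if it attains the maximum in (4). The quantities $g_l=\Phi(y)-y_l$ satisfy

$$\sum_{l\in T}g_l\ge\psi_{|T|}\quad\text{for every }T\subseteq\{1,\ldots,k\},\tag{6}$$

with equality for active sets. Comparing an active set $S$ of size $s$ with $S\setminus\{i\}$ and $S\cup\{j\}$ gives

$$g_i\le\delta_s\quad(i\in S),\qquad g_j\ge\delta_{s+1}\quad(j\notin S).\tag{7}$$

The next lemma is where the weights $1/m^i$ are used.

**Lemma 2.1 (Exchange)** *Let $f$ solve (5), and let $\mu^i\ne\mu^j$. Then for some row $x$ there is a set active at $f(x)$ that contains $i$ but not $j$.*

**Proof.** The objective equals

$$\sum_l\frac1{m^l}\sum_{x\in\mathcal A^l}\Phi(f(x))-\sum_lf_l(\mu^l).\tag{8}$$

Suppose that, at every row, every active set containing $i$ contains $j$. Choose an affine $h$ with $h(\mu^i)>h(\mu^j)$, and add a constant to make it nonnegative on $C$. Replace $f_i$ by $f_i+\varepsilon h$ and $f_j$ by $f_j-\varepsilon h$. No active expression in (4) increases, so for small $\varepsilon>0$ no $\Phi(f(x))$ increases. The last sum in (8) increases strictly, contradicting optimality. □

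**Theorem 2.2 (Separation and Null Pairs)** *For any levels $0=\delta_1<\cdots<\delta_k$:*

*(a) The minimum of (5) is zero if and only if the sets are piecewise-linear separable. In that case every solution separates them.*

*(b) For $i\neq j$, problem (5) has a solution with $w^i=w^j$ if and only if $\mu^i=\mu^j$.*

**Proof.** (a) If $L_i(y)=0$, then $\{i\}$ is active, and (7) gives $y_i-y_j\ge\delta_2>0$ for $j\ne i$. Conversely, suppose $y_i-y_j\ge\delta_k$ for all $j\ne i$. Then $\sum_{l\in S}(y_i-y_l)\ge(|S|-1)\delta_k\ge\psi_{|S|}$ for every nonempty $S$, so $L_i(y)=0$. Any separator can be scaled to have these margins.

(b) If $\mu^i\ne\mu^j$, Lemma 2.1 and (7) give a row where $f_i>f_j$ and a row where $f_j>f_i$. Hence $w^i\ne w^j$. If $\mu^i=\mu^j$, interchanging $f_i$ and $f_j$ preserves (8). The average of a solution and its interchange is then a solution with $f_i=f_j$. □

Distinct vectors $w^i$ do not by themselves prevent masking. For that the levels must grow rapidly.

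**Definition 2.3 (Growth Condition)** *Let $p\ge0$ be an integer. A sequence $a_1\le\cdots\le a_k$ satisfies $G(p)$ if*

$$a_{s+1}-a_s>\sum_{t=1}^{\min\{s-1,\,p\}}(a_s-a_t),\qquad s=1,\ldots,k-1.\tag{9}$$

Thus $G(0)$ says that the sequence is strictly increasing. The condition becomes stronger as $p$ increases, and it is the same for all $p\ge k-2$.

**Theorem 2.3 (Absence of Masking)** *Let the levels satisfy $G(n)$. Let $\sigma_s>0$ be the difference between the two sides of (9) for $a=\delta$, and put $\tau=\min_s\sigma_s/s$. Let $f$ be any solution of (5) for data in $R^n$. If $\mu^i$ differs from all the other means, there is a point $x^i\in C$ with*

$$f_i(x^i)\ge f_j(x^i)+\tau\quad\text{for all }j\ne i.\tag{10}$$

*The levels $\delta_s=s!-1$ satisfy the hypothesis for every $n$, with $\tau\ge1$.*

**Proof.** Let $J$ be a nonempty set of at most $n+1$ indices other than $i$, and let $\alpha$ be a probability vector on $J$. We first find a row $x$ with

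$$\sum_{j\in J}\alpha_j\big(f_i(x)-f_j(x)\big)\ge\tau.\tag{11}$$

Choose $j^*\in J$ with the largest weight. Lemma 2.1 gives a row $x$ and a set $S$, active at $f(x)$, with $i\in S$ and $j^*\notin S$. Put $s=|S|$ and $b=\sum_{j\in J\setminus S}\alpha_j$.

Every $\alpha_j$ is at most $b$, and $J\cap S$ has at most $\min\{s-1,n\}$ elements. Hence $1\le b+(s-1)b$, so $b\ge1/s$. Let $T=\{j\in J\cap S: g_j<\delta_s\}$. By (7) and then (6), the left side of (11) is

$$\begin{aligned}\sum_{j\in J}\alpha_j(g_j-g_i)&\ge\sum_{j\in J}\alpha_j(g_j-\delta_s)\\ &\ge b(\delta_{s+1}-\delta_s)-b\sum_{j\in T}(\delta_s-g_j)\\ &\ge b\Big[\delta_{s+1}-\delta_s-\sum_{t=1}^{|T|}(\delta_s-\delta_t)\Big]\ \ge\ b\sigma_s\ \ge\ \tau.\end{aligned}$$

Since $\alpha$ was arbitrary, the minimax theorem gives a point of $C$ at which $f_i-f_j\ge\tau$ for all $j\in J$. Thus any $n+1$ or fewer of the convex sets $\{x\in C: f_i(x)-f_j(x)\ge\tau\}$, $j\ne i$, intersect. By Helly's theorem they all intersect, which is (10).

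For $\delta_s=s!-1$ we have $\sigma_s\ge s\cdot s!-(s-1)s!=s!\ge s$. □

**Remark 2.2** *Masking could also be prevented by appending constraints that force each mean into its own region. Such a program is no longer of the form (1). Theorem 2.3 obtains its guarantee from the error function alone.*

We now show that rapid growth is needed by every error function, whether or not it has the form (4).

**Definition 2.4 (Neutral Polytope and Spread)** *Let $H=\{y\in R^k: ey=0\}$. The neutral polytope $Q$ of an error function $L$ is the set of minimizers of $L_1+\cdots+L_k$ over $H$. For each vertex of $Q$ with distinct coordinates, sort the coordinates and divide the largest gap between consecutive ones by the smallest. The spread of $L$ is the largest such ratio, or $0$ if there is no such vertex.*

The vertices of $Q$ are breakpoints of $\sum_iL_i$. They supply solutions of (1) when the sets overlap heavily, as the next lemma shows. Its last step is the exact perturbation property of linear programs [13].

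**Lemma 2.2 (Nearly Equal Weights)** *The set $Q$ is a nonempty polytope, invariant under permutations of the coordinates. There is a sign $\eta=\pm1$ such that, for each $z\in H$ and all sufficiently small $\varepsilon>0$, every maximizer of $zy$ over $Q$ minimizes*

$$\sum_i(1+\eta\varepsilon z_i)L_i(y)\tag{12}$$

*over $R^k$.*

**Proof.** The set $Q$ is a nonempty invariant polyhedron, and by averaging it contains $0$. On $Q$ the convex function $L_i$ equals a constant minus $\sum_{j\ne i}L_j$, so it is affine there.

The only invariant subspaces of $H$ are $\{0\}$ and $H$. The permutations of any vector in $H$ sum to zero, so the recession cone of $Q$ is an invariant subspace. If it were $H$, each $L_i$ would be affine and nonnegative on $H$, and hence constant. Thus $Q$ is bounded.

Likewise, either $Q=\{0\}$ or $Q$ spans $H$. In the second case $L_i|_Q$ has a unique affine extension to $H$, which is invariant under the permutations fixing $i$. In either case, therefore,

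$$L_i(y)=L_1(0)-\beta y_i\quad\text{on }Q,$$

with $\beta$ independent of $i$. Choose $\eta$ so that $\eta\beta=|\beta|$.

By Hoffman's error bound [11], $\sum_iL_i(y)$ exceeds its minimum by at least a fixed positive multiple of the distance from $y\in H$ to $Q$. The function $\sum_iz_iL_i$ is Lipschitz. For small $\varepsilon$, projecting a point of $H\setminus Q$ onto $Q$ therefore strictly decreases (12). On $Q$, (12) equals a constant minus $\varepsilon|\beta|\,zy$. □

**Theorem 2.4 (Necessity of Growth)** *If an error function is unmasking in $R^n$, then its neutral polytope has a vertex $q$ such that $q_1>\cdots>q_k$ and $-q$ satisfies $G(n-1)$.*

**Proof.** Because $Q$ is invariant under interchanges of coordinates,

$$y\text{ maximizes }zy\text{ over }Q\ \text{ and }\ z_i>z_j\quad\Longrightarrow\quad y_i\ge y_j.\tag{13}$$

Choose a rational $z\in H$ such that $-z$ satisfies $G(k-2)$; for example, let $z_s$ be a constant minus $s!$. Let $q$ be a vertex maximizing $zy$ over $Q$. By (13), $q_1\ge\cdots\ge q_k$. It suffices to prove $G(n-1)$ for $-q$, since this makes the inequalities strict.

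Suppose the $s$th inequality of $G(n-1)$ fails. Put $u=\min\{s-1,n-1\}$ and $J=\{1,\ldots,u\}\cup\{s+1\}$. Write $y_J$ for the average of the coordinates of $y$ indexed by $J$. Inequality (9) for $-z$, and its failure for $-q$, read

$$z_s>z_J,\qquad q_s\le q_J.\tag{14}$$

For $r=0,\ldots,u$, obtain $z^r$ and $q^r$ from $z$ and $q$ by shifting the coordinates in $J$ cyclically by $r$ places. Then $q^r$ maximizes $z^ry$ over $Q$, and $q^r_s\le q^r_J$.

For $r=u+1,\ldots,n$ put

$$z^r=-\frac{z^0+\cdots+z^u}{n-u},$$

and let $q^r$ maximize $z^ry$ over $Q$. For these $r$, (14) gives $z^r_s<z^r_j$ for all $j\in J$. Hence (13) again gives $q^r_s\le q^r_J$. Note also that $\sum_{r=0}^nz^r=0$.

Choose affinely independent points $x^0,\ldots,x^n\in R^n$ and a small rational $\varepsilon>0$. Let $\mathcal A^i$ have the fraction

$$\frac{1+\eta\varepsilon z^r_i}{n+1}$$

of its rows at $x^r$. These fractions are positive and rational, and they sum to one over $r$. They are the barycentric coordinates of $\mu^i$. Since $z^0=z$ has distinct coordinates, the means are distinct.

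For these data the objective of (1) is

$$\frac1{n+1}\sum_{r=0}^n\sum_{i=1}^k(1+\eta\varepsilon z_i^r)L_i(f(x^r)).$$

By Lemma 2.2, the affine map with $f(x^r)=q^r$ minimizes every inner sum, so it is a solution. It satisfies $f_s\le f_J$ at each $x^r$, and hence throughout $C$. It therefore masks $\mathcal A^s$, a contradiction. □

**Theorem 2.5 (Sharp Factorial Bound)**

*(a) Let $n\ge k-1$. Every error function that is unmasking in $R^n$ has spread greater than $(k-1)!/2$, and this constant cannot be increased. The function (4) is unmasking in $R^n$ if and only if its levels satisfy $G(k-2)$.*

*(b) Let $n\ge2$. Every error function that is unmasking in $R^n$ has spread greater than $2^{k-3}$, and there is one with spread $(n+1)^{k-2}$.*

**Proof.** We first identify $Q$ for (4). By (6), $\sum_iL_i=\sum_ig_i\ge\psi_k$. It follows that $Q$ consists of the vectors $(\psi_k/k)e-g$, where $g$ satisfies (6) with equality for the full index set. By Rado's theorem [14], these $g$ form the convex hull of the permutations of $\delta$. So the vertices of $Q$ are the permutations of $(\psi_k/k)e-\delta$. The last assertion of (a) now follows from Theorems 2.3 and 2.4.

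For the lower bound in (a), take $q$ from Theorem 2.4 and put $d_s=q_s-q_{s+1}$. Condition $G(k-2)$ says that

$$d_s>\sum_{t<s}t\,d_t,\qquad s=1,\ldots,k-1.\tag{15}$$

Since $1+\sum_{t=2}^{s-1}t\cdot t!/2=s!/2$, induction gives $d_s>(s!/2)\,d_1>0$ for $s\ge2$. Take $s=k-1$.

For sharpness, use (4) with gaps $d_s=\delta_{s+1}-\delta_s$ defined by $d_1=1$ and $d_s=\varepsilon+\sum_{t<s}t\,d_t$ for $s\ge2$. It is unmasking by Theorem 2.3. Its spread is $d_{k-1}$, which tends to $(k-1)!/2$ as $\varepsilon\downarrow0$.

In (b), $-q$ satisfies $G(1)$. Thus $d_s>d_1+\cdots+d_{s-1}$, and so $d_{k-1}>2^{k-3}d_1$. The levels $\delta_s=(n+1)^{s-1}-1$ satisfy $G(n)$ because $\delta_{s+1}-\delta_s>n\delta_s$, and their spread is $(n+1)^{k-2}$. □

**Remark 2.3** *The data in Theorem 2.4 have repeated rows. One extra dimension removes the repetitions. Replace each row $x$ by $(x,h)$ and $(x,-h)$, with a different $h>0$ for each row. By convexity, the old solution, taken independent of the new coordinate, is still optimal, and it still masks $\mathcal A^s$. Thus Theorem 2.5(a) holds for $n\ge k$ even if only disjoint sets of distinct points are admitted.*

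**Remark 2.4** *The lower bound concerns a guarantee for all data. Suppose in addition that every vertex of $Q$ has distinct coordinates. Then, for $n\ge k-1$, a spread below $(k-1)!/2$ gives masking solutions on an open set of data.*

*To see this, perturb $z$ in Theorem 2.4 so that $q$ is the unique maximizer. Some inequality in (15) is strictly reversed, and the conclusion of (13) is strict. If $\beta\ne0$ in Lemma 2.2, all solutions for the constructed data therefore have $f_s<f_J$ on $C$. Normalized by $\sum_if_i=0$, they form a compact convex set, so the inequality persists for nearby data by the convexity argument of Theorem 2.1. If $\beta=0$, each $L_i$ is constant near $0$, and $f=0$ solves every instance.*

**Remark 2.5** *No error function in the sense of Definition 2.2 guarantees that distinct means are assigned to their own sets. Take a rational $z\in H$ with distinct coordinates and a rational $\lambda\in(0,1)$. On the line, let $\mathcal A^i$ have the fraction $\lambda+\eta\varepsilon z_i$ of its rows at $1$ and the rest at $0$. For small rational $\varepsilon$, Lemma 2.2 gives a solution whose values $f(0),f(1)\in Q$ do not depend on $\lambda$ or $\varepsilon$. If it assigned every mean correctly, letting $\varepsilon\to0$ would give $f(\lambda)=0$ for every such $\lambda$. Then $f=0$, which assigns nothing.*

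*The smooth logistic error $\log\sum_l\exp(y_l)-y_i$ behaves differently. If (1) attains its minimum for this error, the usual stationarity equations give a probability distribution on the rows, with full support and mean $\mu^i$, under which $\exp(f_j-f_i)$ has expectation $1$. Jensen's inequality gives $f_i(\mu^i)\ge f_j(\mu^i)$. Equality forces $f_i=f_j$ on the data, and hence $\mu^i=\mu^j$. So the obstruction in this remark comes from requiring a linear program.*

## 3 Examples and Comparisons

We illustrate the results with examples that can be computed by hand. No numerical experiments are reported.

Take $k=3$ and the following sets on the line:

$$\mathcal A^1=\{0,0,0,1\},\qquad\mathcal A^2=\{0,0,1,1\},\qquad\mathcal A^3=\{0,1,1,1\}.$$

The rows at $0$ contribute $\frac14[g_1+(g_1+g_2)+(g_1+g_2+g_3)]$ to the objective of (5). By (6), this is least exactly when $g=\delta$. The rows at $1$ are symmetric. Up to a common affine function, the unique solution is therefore

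$$f_1(x)=-\delta_3x,\qquad f_2(x)=-\delta_2,\qquad f_3(x)=-\delta_3(1-x).$$

The middle set receives the interval $\delta_2/\delta_3<x<1-\delta_2/\delta_3$. This is nonempty exactly when $\delta_3>2\delta_2$, which is $G(1)$. The levels $(0,1,2)$ mask the middle set although the three slopes are distinct. The factorial levels $(0,1,5)$ give it the interval $(1/5,4/5)$.

Table 1 applies Theorems 2.3 and 2.4 to several error functions. In it, $\bar y$ is the average of the coordinates of $y$.

| Error function $L_i(y)$ | Vertices of $Q$, up to permutation and shift | Masking with distinct means |
|---|---|---|
| $\sum_{j\ne i}(1-y_i+y_j)_+$ [2, 17] | nonconstant 0–1 vectors | occurs for $n\ge1$ |
| $\max_{j\ne i}(1-y_i+y_j)_+$ [4] | $0$ | occurs for $n\ge1$ |
| $\sum_{j\ne i}(1+y_j-\bar y)_+$ [12] | $(k,0,\ldots,0)$ | occurs for $n\ge1$ |
| Formula (4) with $\delta=(0,1,\ldots,1)$ [7] | $(1,0,\ldots,0)$ | occurs for $n\ge1$ |
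| Formula (4) with $\delta_s=s-1$ | $-(1,2,\ldots,k)$ | occurs for $n\ge2$ |
| Formula (4) with $\delta_s=s!-1$ | $-(1!,2!,\ldots,k!)$ | never occurs |

Table 1: Neutral polytopes and masking in problem (1), for $k\ge3$.

In the first three rows, dropping the positive parts gives a lower bound on $\sum_iL_i$. The cases of equality identify $Q$ within $H$ as $\{\max_iy_i-\min_iy_i\le1\}$, $\{0\}$ and $\{y\ge-e\}$, respectively. The other rows follow from the description of $Q$ in the proof of Theorem 2.5, which also holds for nondecreasing levels.

The first four functions have no vertex with distinct coordinates, so they fail even $G(0)$. The fifth excludes null pairs between sets with different means, by Theorem 2.2, but it fails $G(1)$. The last gives a region to every set whenever the means are distinct.

## References

[1] K. P. Bennett and O. L. Mangasarian. Robust linear programming discrimination of two linearly inseparable sets. *Optimization Methods and Software*, 1:23–34, 1992.

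[2] K. P. Bennett and O. L. Mangasarian. Multicategory discrimination via linear programming. Computer Sciences Technical Report 1127, University of Wisconsin, Madison, 1992.

[3] M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel–Young losses. *Journal of Machine Learning Research*, 21(35):1–69, 2020.

[4] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2:265–292, 2001.

[5] D. Demeter, G. Kimmel, and D. Downey. Stolen probability: A structural weakness of neural language models. In *Proceedings of ACL*, 2020.

[6] J. C. Duchi, K. Khosravi, and F. Ruan. Multiclass classification, information, divergence and surrogate risk. *Annals of Statistics*, 46:3246–3275, 2018.

[7] R. Fathony, K. Asif, A. Liu, M. A. Bashiri, W. Xing, S. Behpour, X. Zhang, and B. D. Ziebart. Consistent robust adversarial prediction for general multiclass classification. arXiv:1812.07526, 2018.

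[8] J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for consistent polyhedral surrogates. In *Advances in Neural Information Processing Systems*, 2019.

[9] A. Grivas, N. Bogoychev, and A. Lopez. Low-rank softmax can have unargmaxable classes in theory but rarely in practice. In *Proceedings of ACL*, 2022.

[10] T. Hastie, R. Tibshirani, and J. Friedman. *The Elements of Statistical Learning*. Second edition, Springer, New York, 2009.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[12] Y. Lee, Y. Lin, and G. Wahba. Multicategory support vector machines. *Journal of the American Statistical Association*, 99:67–81, 2004.

[13] O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17:745–752, 1979.

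[14] R. Rado. An inequality. *Journal of the London Mathematical Society*, 27:1–6, 1952.

[15] R. Rifkin, M. Pontil, and A. Verri. A note on support vector machine degeneracy. In *Algorithmic Learning Theory*, 1999.

[16] Y. Wang and C. D. Scott. Weston–Watkins hinge loss and ordered partitions. In *Advances in Neural Information Processing Systems*, 2020.

[17] J. Weston and C. Watkins. Support vector machines for multi-class pattern recognition. In *Proceedings of the European Symposium on Artificial Neural Networks*, 1999.
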